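\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PK}{\mathcal{P}_K}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Algebraic Neural Networks: The Cost of Stability with Many Generators}
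\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algebraic filter is a polynomial in $m$ commuting shift operators. Deformed shifts need not commute, so the effect of a deformation depends on how the polynomial is evaluated. We determine, up to logarithmic factors, how small this effect can be made for Lipschitz filters with $K$ taps per generator. If each monomial is evaluated as a product of shifts in some fixed order, the best possible stability constant is $\max\{1,K^{(m-4)/4}\}$. Thus some ordering has a polylogarithmic constant when there are at most four generators, and none does when there are five or more. Averaging $W$ orders per monomial gains exactly a factor $W^{1/4}$, until the constant reaches one. Among all evaluation rules that are linear in the taps and apply $Q$ shifts, the best constant is $\max\{1,(K^{m-2}/Q)^{1/2}\}$. For $m\ge5$, stability therefore raises the cost of filtering from $K^{m/2}$ to $K^{m-2}$ shifts. One explicit family of rules attains all of these limits. The lower bounds hold for ordinary circular convolutions and pass to algebraic neural networks.
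\end{abstract}

\begin{IEEEkeywords}
Algebraic neural networks, algebraic signal processing, stability, lower bounds, operator ordering, noncommutative Khintchine inequality, matrix discrepancy.
\end{IEEEkeywords}

\section{Introduction}

A convolutional architecture is useful only if a small deformation of the signal domain has a small effect on its output. This property has been studied for Euclidean domains~\cite{mallat} and for graphs~\cite{gama}. Parada-Mayorga and Ribeiro~\cite{pmr} treat such architectures together through algebraic signal processing~\cite{asp}. In their algebraic neural networks (AlgNNs), a filter is a polynomial in the $m$ generators of a commutative algebra, and a deformation changes the shift operators that represent the generators.

For filters with Lipschitz constant $L_0$ and integral Lipschitz constant $L_1$, the stability constants in~\cite[Cor.~2]{pmr} are $m(1+\delta)L_0$ and $m(1+\delta)L_1$. The commutation factor $\delta$ is bounded there by a multiple of $\sqrt N$, where $N$ is the dimension of the signal space. Two remarks in that paper lead to our question. The first is that the theory is intended for algebras with few generators. The second is that the deformed model need not be a homomorphism. Because of the second remark, $t_1t_2$ and $t_2t_1$ are the same filter but respond differently to a deformation, and an order must be chosen for every monomial. The calculations in~\cite{pmr} use the lexicographic order. We ask how far the constants can be lowered by a better choice, and how many generators are too many.

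Earlier work addresses other parts of this picture. When the deformed operators still commute, Lipschitz estimates for Besov functions are known for one~\cite{peller85}, two~\cite{apps}, and any number of self-adjoint operators~\cite{np}. Nazarov and Peller~\cite[Sec.~3]{np} also show that the divided differences of the lexicographic order need not be Schur multipliers in three variables. For noncommuting operators in that same order, Lipschitz estimates fail, with losses of order $\sqrt N$~\cite{anp,peller16,peller17}. The stability bounds for noncommutative architectures in~\cite{pbr,velasco} take the noncommutative polynomial as given. We know of no earlier lower bound that holds for every ordering, and none that relates stability to the number of shifts applied.

We consider Lipschitz filters with $K$ taps per generator and make the following contributions.
\begin{description}[leftmargin=26pt,labelwidth=26pt,labelsep=0pt,itemsep=4pt]
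\item[(C1)] Every ordering of the monomials has stability constant at least $c_mK^{(m-4)/4}$. If $W$ orders are averaged for each monomial, the bound is $c_m(K^{m-4}/W)^{1/4}$ (Theorem~\ref{thm:order}).
\item[(C2)] Every evaluation rule that is linear in the taps and applies $Q$ shifts has stability constant at least $c_m(K^{m-2}/Q)^{1/2}$. This follows from an inequality between cost, stability and discriminability that holds for arbitrary commuting normal shift matrices (Theorem~\ref{thm:cost} and Corollary~\ref{cor:cost}).
\item[(C3)] An explicit family of rules attains both bounds up to logarithmic factors (Theorem~\ref{thm:upper}). For even $m\ge6$ and $W=1$, the bound in (C1) is attained up to a constant.
\end{description}
These results have two consequences for the theory in~\cite{pmr}.
\begin{description}[leftmargin=26pt,labelwidth=26pt,labelsep=0pt,itemsep=4pt]
\item[(I1)] The critical number of generators is four. For $m\le4$, reordering the monomials replaces $1+\delta$ by a power of $\log K$, in every dimension $N$. For $m\ge5$, every ordering loses a factor of order at least $N^{1/4-1/m}$ on a grid with $N=K^m$ points.
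\item[(I2)] For $m\ge5$, stability requires extra computation. About $K^{m/2}$ shifts suffice to evaluate all filters, while about $K^{m-2}$ are necessary and sufficient to evaluate them stably by a linear rule.
\end{description}

\section{Algebraic Filters and Their Realizations}\label{sec:filters}

Throughout, $m\ge2$, $K\ge2$ and $\A=\C[t_1,\dots,t_m]$. We write $[K]=\{0,\dots,K-1\}$, $t^k=t_1^{k_1}\cdots t_m^{k_m}$ and $|k|=\sum_ik_i$, and $e_i$ is the $i$th unit vector. The filters with $K$ taps per generator form the space $\A_K=\operatorname{span}\{t^k:k\in[K]^m\}$. The letters $c,C$ denote positive absolute constants, and $c_m,C_m$ depend only on $m$. The operator norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$.

For a polynomial $H$ with scalar or matrix coefficients, $\|H\|_\infty$ is the maximum of $\|H(z)\|$ on the closed unit polydisc. It is attained on the torus $\T^m$. A tuple of shifts $\bS=(\bS_1,\dots,\bS_m)$ is \emph{admissible} if it consists of commuting normal operators of norm at most one on a Hilbert space. The spectral theorem then gives $\|H(\bS)\|\le\|H\|_\infty$.

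We study the filter class
\begin{equation}
\PK=\{p\in\A_K:\ \|\partial_ip\|_\infty\le1\text{ for all }i\}.
\end{equation}
On the polydisc, which contains every admissible spectrum, these filters satisfy both conditions of~\cite{pmr}, with $L_0=\sqrt m$ and $L_1=1$. Bernstein's inequality~\cite{zygmund} gives
\begin{equation}\label{eq:bern}
q\in\A_K,\ \|q\|_\infty\le1\quad\Longrightarrow\quad q/K\in\PK.
\end{equation}

Let $\F=\C\langle t_1,\dots,t_m\rangle$ be the algebra of polynomials in noncommuting variables. Its monomials are called \emph{words}. A word has degree $k$ if it contains the letter $t_i$ exactly $k_i$ times. The \emph{response} of $P\in\F$ is the element of $\A$ obtained by letting the variables commute.

\begin{definition}[Realizations and orderings]
A realization is a linear map $\Theta:\A_K\to\F$ such that $\Theta p$ has response $p$ for every $p$. It is an ordering of width $W$ if each $\Theta t^k$ is a convex combination of at most $W$ words of degree $k$. When no width is mentioned, $W=1$.
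\end{definition}

All realizations give the same operator $p(\bS)$ on commuting shifts. On deformed shifts $\tilde\bS$, the realization specifies the perturbed model $\tilde\rho(p)=(\Theta p)(\tilde\bS)$ of~\cite[Def.~4]{pmr}.

\begin{definition}[Cost]\label{def:cost}
A polynomial $P\in\F$ has cost at most $Q$ if it lies in the span of a sequence $P_0=1,P_1,\dots,P_Q$ with
\begin{equation}\label{eq:program}
P_j=t_{i_j}\sum_{l<j}c_{jl}P_l,\qquad c_{jl}\in\C.
\end{equation}
A realization has cost at most $Q$ if every $\Theta p$ does.
\end{definition}

The cost counts how many times a shift is applied to a signal. Linear combinations are free, and the program~\eqref{eq:program} may depend on $p$ in any way.

\begin{example}[Lexicographic ordering]
Sending $t^k$ to the word $t_1^{k_1}\cdots t_m^{k_m}$ gives the ordering used in~\cite[App.~B]{pmr}.
\end{example}

\begin{example}[Digit ordering]\label{ex:digit}
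Let $n=2^\nu$ and $s=\lfloor m/2\rfloor$. A \emph{digit} is a pair $(i,j)$ with coordinate $1\le i\le m$ and level $0\le j<\nu$. It is a \emph{left} digit if $i\le s$, or if $m$ is odd, $i=s+1$ and $j\ge\nu/2$. All others are \emph{right} digits. List the left digits by decreasing level and then the right digits by increasing level, breaking ties by increasing $i$.

For $k\in[n]^m$, the word $\omega_n(k)$ is the product, in the order of this list, of the factors $t_i^{2^j}$ for which $2^j$ occurs in the binary expansion of $k_i$. For instance, with $m=4$,
\[
\omega_4(3,2,3,1)=t_1^2\,t_2^2\,t_1\,t_3\,t_4\,t_3^2 .
\]
Long shifts are placed at the two ends of the word and short shifts in the middle. When $m$ is even, the word does not depend on $n$.
\end{example}

\section{Perturbations}\label{sec:pert}

Let $D_P(\bS)\{\bT\}$ be the derivative of $P(\bS+\varepsilon\bT)$ at $\varepsilon=0$, where $\bT=(\bT_1,\dots,\bT_m)$.

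\begin{definition}[Stability constants]
For $P\in\F$ and admissible $\bS$, set
\[
\Gamma_\bS(P)=\sup\big\{\|D_P(\bS)\{\bT\}\|:\ \max_i\|\bT_i\|\le1\big\}.
\]
Let $\Gamma(P)$ be the supremum over all admissible $\bS$. The same definitions apply to matrices with entries in $\F$. The stability constant of a realization is $\Gamma(\Theta)=\sup_{p\in\PK}\Gamma(\Theta p)$.
\end{definition}

If $p\in\PK$ and $\max_i\|\tilde\bS_i-\bS_i\|\le\varepsilon$, then
\[
\|\tilde\rho(p)-p(\bS)\|\le\Gamma(\Theta)\,\varepsilon+O(\varepsilon^2).
\]
This is the notion of stability in~\cite[Def.~5]{pmr}. As there, the remainder may depend on the filter. The choice $\bT=(\bI,0,\dots,0)$ preserves commutativity and shows that
\begin{equation}\label{eq:one}
\Gamma_\bS(\Theta t_1)\ge1\quad\text{for every }\Theta\text{ and }\bS.
\end{equation}
Lower bounds on $\Gamma_\bS$ apply to deformations of every size, with no remainder term.

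\begin{proposition}\label{prop:finite}
Let $\bS$ be admissible on $\C^N$, $P\in\F$ and $\varepsilon>0$. There is a tuple $\bU$ of unitary matrices with
\[
\|P(\bS+\varepsilon\bU)-P(\bS)\|\ge\varepsilon\,\Gamma_\bS(P).
\]
\end{proposition}
\begin{proof}
Every contraction is a convex combination of unitaries, so $\Gamma_\bS(P)$ is attained at a unitary tuple $\bU$. The matrix $\varepsilon D_P(\bS)\{\bU\}$ is the mean of $\bar\zeta\,[P(\bS+\varepsilon\zeta\bU)-P(\bS)]$ over $\zeta\in\T$. Hence some $\zeta\bU$ satisfies the claim.
\end{proof}

The perturbation model of~\cite{pmr} is $\tilde\bS_i=\bS_i+\bT_{0,i}+\bT_{1,i}\bS_i$ with small normal operators $\bT_{0,i},\bT_{1,i}$. The deformation in Proposition~\ref{prop:finite} is the absolute perturbation $\bT_{0,i}=\varepsilon\bU_i$. For unitary shifts it is also the relative perturbation $\bT_{1,i}=\varepsilon\bU_i\bS_i^*$.

\section{Stability Theorems}\label{sec:theorems}

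We write $\bC_n$ for the tuple of the $m$ cyclic coordinate shifts on the grid $\mathbb Z_n^m$. It is admissible, and $p(\bC_n)$ is a circular convolution.

\subsection{Limits for Orderings}

\begin{theorem}\label{thm:order}
Let $K\ge3$ and let $\Theta$ be an ordering of width $W$. There is a filter $p\in\PK$ with $\|p\|_\infty\le1$ such that
\begin{equation}\label{eq:order}
\Gamma_{\bC_K}(\Theta p)\ge\frac{2^{-m}}{6\sqrt m}\left(\frac{K^{m-4}}{W}\right)^{1/4}.
\end{equation}
For every $K\ge2$, the same holds with $2^{-m}/(6\sqrt m)$ replaced by $c/(m\sqrt{\log(mK)})$.
\end{theorem}
\begin{proof}See Section~\ref{sec:pf-order}.\end{proof}

The theorem assumes no relation between the words chosen for different monomials, and no bound on the cost.

\subsection{Limits for Realizations of a Given Cost}

The next result allows arbitrary complex combinations of words and arbitrary admissible shift matrices.

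\begin{theorem}\label{thm:cost}
Let $\bS$ be admissible on $\C^N$, with joint eigenvalues $\lambda_1,\dots,\lambda_N\in\C^m$. Let $\mathcal V\subset\F$ be a linear space whose elements all have cost at most $Q$. There is $g\in\{-1,0,1\}^N$, with at least $N/2$ nonzero entries, such that every $P\in\mathcal V$ with response $p$ satisfies
\begin{multline}\label{eq:cost}
\frac1N\Big|\sum_{r=1}^Ng_r\,p(\lambda_r)\Big|\\
\le8\sqrt{\frac{2Q+1}{N}}\Big(\max_r|p(\lambda_r)|+2\Gamma_\bS(P)\Big).
\end{multline}
Moreover, the vectors $(p(\lambda_r))_r$ span a space of dimension at most $(2Q+1)^2$.
\end{theorem}
\begin{proof}See Section~\ref{sec:pf-cost}.\end{proof}

Suppose that $\mathcal V$ is discriminative enough to contain a filter $P$ with $|p(\lambda_r)-g_r|\le1/2$ for all $r$. The left side of~\eqref{eq:cost} is then at least $1/4$, and we obtain
\begin{equation}\label{eq:three}
(2Q+1)\big(1+\Gamma_\bS(P)\big)^2\ge2^{-12}N.
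\end{equation}
So cost times squared sensitivity is at least proportional to the number of frequencies that are discriminated. The constant depends neither on $m$ nor on the location of the frequencies. For Lipschitz filters the theorem takes the following form.

\begin{corollary}\label{cor:cost}
Let $\Theta$ be a realization of cost at most $Q$, and let $J=\lceil K/2\rceil$. Then $2Q+1\ge K^{m/2}$, and there is $p\in\PK$ with $\|p\|_\infty\le1$ such that
\[
\Gamma_{\bC_J}(\Theta p)\ge\frac{2^{-m/2}}{84}\left(\frac{K^{m-2}}{Q}\right)^{1/2}.
\]
\end{corollary}
\begin{proof}See Section~\ref{sec:pf-cost}.\end{proof}

\subsection{Realizations That Attain the Limits}

Fix $B\in\{1,2,4,\dots\}$ and set $\Theta_B1=1$. For $k\ne0$, let $d$ be the power of two with $d/2\le\max_ik_i<d$, and let $n=\max\{1,d/B\}$. Write $k=nl+r$ with $r\in[n]^m$, and define
\begin{equation}\label{eq:thetaB}
\Theta_Bt^k=\frac{1}{\prod_i(l_i+1)}\sum_{a+b=l}t^{na}\,\omega_n(r)\,t^{nb}.
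\end{equation}
Here $a$ and $b$ have nonnegative integer entries, and $t^{na}$ and $t^{nb}$ are lexicographic words. For $B=1$ the right side is the single word $\omega_d(k)$.

\begin{theorem}\label{thm:upper}
The map $\Theta_B$ is an ordering of width $B^m$. Its cost is at most $C_m(BK)^{m/2}\log K$, and the logarithm can be omitted for $m\ge4$. Its stability constant satisfies
\begin{equation}\label{eq:upper}
\Gamma(\Theta_B)\le C_m(\log K)^{4m+1}\max\Big\{1,\Big(\frac{K^{m-4}}{B^m}\Big)^{1/4}\Big\}.
\end{equation}
For even $m\ge6$ we have $\Gamma(\Theta_1)\le C_mK^{(m-4)/4}$.
\end{theorem}
\begin{proof}See Section~\ref{sec:pf-upper}.\end{proof}

In the next statement, $\approx$ means equality up to a factor $C_m(\log K)^{C_m}$, uniformly in $W$ and $Q$.

\begin{corollary}\label{cor:laws}
For every $W\ge1$ and every $Q\ge C_mK^{m/2}\log K$,
\begin{align*}
\inf_{\text{orderings of width }W}\Gamma(\Theta)&\approx\max\big\{1,(K^{m-4}/W)^{1/4}\big\},\\
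\inf_{\text{realizations of cost}\,\le Q}\Gamma(\Theta)&\approx\max\big\{1,(K^{m-2}/Q)^{1/2}\big\}.
\end{align*}
\end{corollary}
\begin{proof}
The lower bounds are~\eqref{eq:one}, Theorem~\ref{thm:order} and Corollary~\ref{cor:cost}. For the upper bounds, apply Theorem~\ref{thm:upper} with the largest $B$ such that $B^m\le W$, or such that $C_m(BK)^{m/2}\log K\le Q$, respectively.
\end{proof}

\subsection{Limits for Algebraic Neural Networks}

Consider an AlgNN with layers $\bx_\ell=\eta\big((\Theta p_\ell)(\bS)\bx_{\ell-1}\big)$, where $\eta$ applies the ReLU to the real and imaginary parts of each entry. Assume that $\Theta1=1$, as holds for every ordering.

\begin{corollary}\label{cor:nn}
Let $\bS$ be admissible on $\C^N$, $p\in\A_K$ and $\varepsilon>0$. For every depth there are an AlgNN with filters in $\{p,-p,1\}$, a unit input and a deformation of size $\varepsilon$ that changes the output by at least $\varepsilon\Gamma_\bS(\Theta p)/2$.
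\end{corollary}
\begin{proof}
Take the deformation from Proposition~\ref{prop:finite} and an input that attains the operator norm. Since $\eta(\mathbf y)-\eta(-\mathbf y)=\mathbf y$, one of the choices $p_1=\pm p$ changes $\bx_1$ by the stated amount. Set $p_\ell=1$ for $\ell\ge2$ and use $\eta\circ\eta=\eta$.
\end{proof}

The filters in Theorem~\ref{thm:order} and Corollary~\ref{cor:cost} have norm at most one, so the resulting networks do not amplify signals.

\subsection{Implications for Particular Signal Models}

\noindent\textbf{Multidimensional CNNs.} Images, volumes and time-varying volumes have $m=2,3,4$. In these cases $\Theta_1$ has nearly minimal cost and a polylogarithmic stability constant. The lexicographic ordering already loses $\sqrt K$ for $m=3$ (Example~\ref{ex:lex}). The best ordering loses about $K^{1/4}$ for $m=5$, and exactly the order $K^{1/2}$ for $m=6$.

\medskip\noindent\textbf{Group neural networks.} On the group $\mathbb Z_K^m$, an ordering selects a word in the generators for each group element. By the second part of Theorem~\ref{thm:order}, every ordering for $\mathbb Z_2^m$ has constant at least $c\,2^{m/4}/(m\sqrt{\log 2m})$. Thus the dependence on the number of generators is exponential, even with two taps per generator.

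\medskip\noindent\textbf{Product graphs.} Normalized symmetric shifts of the factors of a product graph form an admissible tuple. Inequality~\eqref{eq:three} applies with $N$ equal to the number of nodes.

\section{Spectral Form of the Derivative}\label{sec:spectral}

A \emph{position} of a word $w$ is a triple $(i,u,v)$ such that $w=w't_iw''$, where $w'$ has degree $u$ and $w''$ has degree $v$. Different letters of a word give different positions. For $P\in\F$, let $M_i(u,v)$ be the sum of the coefficients of the words that have the position $(i,u,v)$. At commuting shifts, the product rule gives
\begin{equation}\label{eq:DP}
D_P(\bS)\{\bT\}=\sum_{i,u,v}M_i(u,v)\,\bS^u\bT_i\bS^v.
\end{equation}
Let $\bS$ be admissible on $\C^N$. In an orthonormal joint eigenbasis, $\bS_i$ is a diagonal matrix $\Lambda_i$, and~\eqref{eq:DP} becomes $\sum_i\Psi_i\circ\bT_i$. Here $\circ$ is the entrywise product and
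\[
\Psi_i(r,r')=\sum_{u,v}M_i(u,v)\,\lambda_r^u\lambda_{r'}^v.
\]
The matrices $\Psi_i=\Psi_i(P)$ depend linearly on $P$. We write $\bp=(p(\lambda_r))_r$ for the sampled response and $\one$ for the all-ones vector.

\begin{lemma}\label{lem:kernel}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item $\sum_i\|\Psi_i\|_1\le N\,\Gamma_\bS(P)$.
\item If all words of $P$ have degree in $[K]^m$, then $\sum_i\|M_i\|_1\le\Gamma_{\bC_K}(P)$.
\item $\bp\one^{\mathsf T}-\one\bp^{\mathsf T}=\sum_i(\Lambda_i\Psi_i-\Psi_i\Lambda_i)$.
\item If $P$ has cost at most $Q$, then $\sum_i\rank\Psi_i\le Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\one^{\mathsf T}(\sum_i\Psi_i\circ\bT_i)\one=\sum_i\tr(\Psi_i^{\mathsf T}\bT_i)$. Maximize over the contractions $\bT_i$.

(b) For $\bS=\bC_K$ we have $\Psi_i=N\,UM_iU^{\mathsf T}$, where $U$ is the unitary Fourier matrix of $\mathbb Z_K^m$. Now apply (a).

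(c) For a word of degree $k$, the sum of $z^u(z_i-y_i)y^v$ over its positions telescopes to $z^k-y^k$. Take $z=\lambda_r$ and $y=\lambda_{r'}$, and sum over the words.

(d) Differentiating~\eqref{eq:program} and using induction gives $D_P(\bS)\{\bT\}=\sum_{j=1}^Qa_j(\bS)\bT_{i_j}b_j(\bS)$ for some $a_j,b_j\in\A$. The $j$th term contributes a matrix of rank at most one to $\Psi_{i_j}$.
\end{proof}

Our test filters are built from a Fej\'er kernel. With $J=\lceil K/2\rceil$, let
\[
\varphi(z)=\prod_{i=1}^m\Big(\frac{1+z_i+\dots+z_i^{J-1}}{J}\Big)^2\in\A_K.
\]
Let $\Omega_n\subset\T^m$ be the set of tuples of $n$th roots of unity. For $n\ge J$, Parseval's identity gives
\begin{equation}\label{eq:fejer}
\sum_{\zeta\in\Omega_n}|\varphi(z\bar\zeta)|=(n/J)^m,\qquad z\in\T^m,
\end{equation}
where $z\bar\zeta$ is the coordinatewise product. On $\Omega_J$, the function $\varphi$ equals one at $(1,\dots,1)$ and zero elsewhere. Hence any values $g_\zeta$ of modulus at most one are interpolated on $\Omega_J$ by
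\begin{equation}\label{eq:interp}
q(z)=\sum_{\zeta\in\Omega_J}g_\zeta\,\varphi(z\bar\zeta)\in\A_K,\qquad\|q\|_\infty\le1.
\end{equation}

\begin{example}[The lexicographic ordering with $m=3$]\label{ex:lex}
This example adapts the constructions of~\cite{np,peller16,peller17} and is included for comparison. Use~\eqref{eq:interp} in two variables to interpolate a $J\times J$ Fourier matrix with unimodular entries, and put $p=q(t_1,t_3)t_2^{K-1}/K$. Let $\bS=(\Lambda,\bI,\Lambda)$, where $\Lambda$ is the diagonal matrix of the $J$th roots of unity. Then $\Psi_2$ is $(K-1)/K$ times that Fourier matrix. By Lemma~\ref{lem:kernel}(a), the stability constant is at least $\sqrt J/2$.
\end{example}

\section{Proof of Theorems}\label{sec:proofs}

The lower bounds use two published inequalities. The first is the noncommutative Khintchine inequality of Lust-Piquard and Pisier~\cite{lpp}, with the constant of Haagerup and Musat~\cite[Thm.~2.11]{hm}.

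\begin{fact}\label{fact:nck}
Let $A_k$ be finitely many square matrices of the same size, and let $\xi_k$ be independent uniform signs. There are decompositions $A_k=Y_k+Z_k$ with
\begin{multline*}
\tr\Big(\sum_kY_kY_k^*\Big)^{1/2}+\tr\Big(\sum_kZ_k^*Z_k\Big)^{1/2}\\
\le\sqrt3\;\E\Big\|\sum_k\xi_kA_k\Big\|_1.
\end{multline*}
\end{fact}

Fact~\ref{fact:nck} remains true when $\xi$ is a fixed unitary matrix times a vector of independent signs. Indeed, a unitary mixing of the index $k$ changes neither $\sum_kY_kY_k^*$ nor $\sum_kZ_k^*Z_k$.

The second inequality is due to Kyng, Luh and Song~\cite[Cor.~1.6]{kls}. It strengthens the Kadison--Singer theorem of Marcus, Spielman and Srivastava~\cite{mss}.

\begin{fact}\label{fact:kls}
For finitely many vectors $v_r\in\C^N$ there are signs $g_r$ with
\[
\Big\|\sum_rg_rv_rv_r^*\Big\|\le4\Big\|\sum_r(v_rv_r^*)^2\Big\|^{1/2}.
\]
\end{fact}

\subsection{Proof of Theorem~\ref{thm:order}}\label{sec:pf-order}

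We first bound the sensitivity of a random filter. Fact~\ref{fact:nck} produces weights on the prefixes and suffixes of words. In each word we then find a place where the heavier side changes from the prefix to the suffix.

\begin{lemma}\label{lem:cross}
Let $\Theta$ be an ordering of width $W$. Let $q=\sum_{k\in[K]^m}\sigma_k\xi_kt^k$, where $\sigma_k\ge0$ and $\xi$ is a fixed unitary matrix times a vector of independent uniform signs. Then
\[
\E\,\Gamma_{\bC_K}(\Theta q)\ge\frac{\Sigma}{3\sqrt m\,(WK^m)^{1/4}},\qquad\Sigma=\sum_{|k|\ge2}\sigma_k.
\]
\end{lemma}
\begin{proof}
Put $\tau=\sqrt3\,\E\,\Gamma_{\bC_K}(\Theta q)$. A position $b=(i,u,v)$ determines the degree $k=u+e_i+v$ of any word that has it. Let $G(b)$ be $\sigma_k$ times the total weight of the words of $\Theta t^k$ that have the position $b$. Set $G(b)=0$ if $k\notin[K]^m$.

Let $A_{i,k}$ be the matrix indexed by $u,v\in[K]^m$ with entries $G(i,u,v)$ where $u+e_i+v=k$, and zeros elsewhere. The matrices of $\Theta q$ in~\eqref{eq:DP} are $M_i=\sum_k\xi_kA_{i,k}$.

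\emph{Step 1: weights.} By Fact~\ref{fact:nck} and Lemma~\ref{lem:kernel}(b), we can write $A_{i,k}=Y_{i,k}+Z_{i,k}$ with
\begin{equation}\label{eq:rc}
\sum_i\Big[\tr\Big(\sum_kY_{i,k}Y_{i,k}^*\Big)^{\frac12}+\tr\Big(\sum_kZ_{i,k}^*Z_{i,k}\Big)^{\frac12}\Big]\le\tau.
\end{equation}
For $\zeta\in\T^m$ let $\Delta_\zeta=\diag(\zeta^u)_u$. Apply the map $X\mapsto\zeta^{e_i-k}\Delta_\zeta X\Delta_\zeta$ to both $Y_{i,k}$ and $Z_{i,k}$. This map fixes $A_{i,k}$ and preserves each trace in~\eqref{eq:rc}. Each trace is the trace norm of a block row or block column, and is therefore convex. After averaging over $\zeta$, we may assume that $Y_{i,k}$ and $Z_{i,k}$ vanish unless $u+e_i+v=k$.

These matrices now have at most one nonzero entry in each row and column, so $Y_{i,k}Y_{i,k}^*$ and $Z_{i,k}^*Z_{i,k}$ are diagonal. Set $Y_i=\sum_kY_{i,k}$, $Z_i=\sum_kZ_{i,k}$, and
\[
\alpha(u)=\sum_i\|Y_i(u,\cdot)\|_2,\qquad\beta(v)=\sum_i\|Z_i(\cdot,v)\|_2.
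\]
Then~\eqref{eq:rc} says that $\sum_u\alpha(u)+\sum_v\beta(v)\le\tau$.

Write $\mu(b)=\alpha(u)+\beta(v)$ and use the convention $0/0=0$. Since $G(b)=Y_i(u,v)+Z_i(u,v)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:energy}
\sum_b\frac{G(b)^2}{\mu(b)}\le\sum_{i,u,v}\Big(\frac{|Y_i(u,v)|^2}{\alpha(u)}+\frac{|Z_i(u,v)|^2}{\beta(v)}\Big)\le\tau.
\end{equation}
Now raise $\alpha(0)$ and $\beta(0)$ to the value $\tau$, and update $\mu$. Inequality~\eqref{eq:energy} still holds. No value of $\alpha$ or $\beta$ exceeds $\tau$, and $\sum\alpha+\sum\beta\le3\tau$.

\emph{Step 2: crossings.} Take a word used by $\Theta$, of length $\ell\ge2$. List its positions from left to right as $b_j=(i_j,u_j,v_j)$. Since $u_1=0$ and $v_\ell=0$, we have $\alpha(u_1)\ge\beta(v_1)$ and $\alpha(u_\ell)\le\beta(v_\ell)$. Let $j$ be the largest index below $\ell$ with $\alpha(u_j)\ge\beta(v_j)$. Then $\alpha(u_{j+1})\le\beta(v_{j+1})$, and so
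\[
\mu(b_j)\le2\alpha(u_j),\qquad\mu(b_{j+1})\le2\beta(v_{j+1}).
\]
Select whichever of $b_j$ and $b_{j+1}$ has the smaller value of $\mu$, taking $b_j$ in case of a tie. The selected position $b$ satisfies
\[
\mu(b)^2\le4\alpha(u_j)\beta(v_{j+1}).
\]
It is determined by the quadruple $(u_j,i_j,i_{j+1},v_{j+1})$, because $u_{j+1}=u_j+e_{i_j}$ and $v_j=v_{j+1}+e_{i_{j+1}}$.

Let $\mathcal E$ be the set of all selected positions, so that $|\mathcal E|\le WK^m$. Distinct members of $\mathcal E$ come from distinct quadruples. Therefore
\begin{equation}\label{eq:light}
\sum_{b\in\mathcal E}\mu(b)^2\le4m^2\sum_u\alpha(u)\sum_v\beta(v)\le9m^2\tau^2.
\end{equation}

\emph{Step 3: conclusion.} Every word of $\Theta t^k$ with $|k|\ge2$ has a position in $\mathcal E$. The weights of these words are nonnegative and sum to one for each $k$. Hence $\Sigma\le\sum_{b\in\mathcal E}G(b)$. Two applications of Cauchy--Schwarz, with~\eqref{eq:energy} and~\eqref{eq:light}, give
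\[
\Sigma^2\le\tau\sum_{b\in\mathcal E}\mu(b)\le3m\tau^2\sqrt{WK^m}.
\]
This is the claimed inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $K\ge3$, so that $J\ge2$. With independent uniform signs $\epsilon_\zeta$, put
\[
q(z)=(J/K)^m\sum_{\zeta\in\Omega_K}\epsilon_\zeta\,\varphi(z\bar\zeta).
\]
By~\eqref{eq:fejer}, $\|q\|_\infty\le1$ for every choice of signs. The filter has the form required by Lemma~\ref{lem:cross}, with
\[
\xi_k=K^{-m/2}\sum_\zeta\epsilon_\zeta\bar\zeta^k,\qquad\sigma_k=(J/K)^mK^{m/2}\varphi_k,
\]
where $\varphi_k\ge0$ are the coefficients of $\varphi$. These coefficients sum to one, and those with $|k|\le1$ sum to $(1+2m)J^{-2m}\le1/2$. Thus $\Sigma\ge2^{-m-1}K^{m/2}$. Choose signs for which $\Gamma_{\bC_K}(\Theta q)$ is at least its mean. By~\eqref{eq:bern}, the filter $p=q/K$ lies in $\PK$, and it satisfies~\eqref{eq:order}.

For the second statement, take $\sigma_k=1$ and independent signs $\xi_k$. Then $\Sigma=K^m-m-1\ge K^m/4$. Bernstein's inequality shows that $\|q\|_\infty$ is at most twice the maximum of $|q|$ on $\Omega_{7mK}$. Hoeffding's inequality and a union bound over this set give
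\[
\E\|q\|_\infty\le C\sqrt{K^m\,m\log(mK)}.
\]
For some choice of signs, $\Gamma_{\bC_K}(\Theta q)/\|q\|_\infty$ is at least the ratio of the two expectations. The filter $p=q/(K\|q\|_\infty)$ then has the stated property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost} and Corollary~\ref{cor:cost}}\label{sec:pf-cost}

Rank is a classical lower bound for the cost of noncommutative computation~\cite{nisan}. Here we combine it with the trace norm. We show that each sampled response is the diagonal of a matrix that has small trace norm and is supported on one fixed subspace of small dimension.

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
\emph{Step 1: fixed subspaces.} For each $i$, choose an element of $\mathcal V$ at which $\rank\Psi_i$ takes its maximum value $Q_i$. A generic linear combination $P_*$ of these $m$ elements maximizes all the ranks at once. Lemma~\ref{lem:kernel}(d) gives $\sum_iQ_i\le Q$.

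Let $X_i$ and $N_i$ be the range and kernel of $\Psi_i(P_*)$. Then
\begin{equation}\label{eq:flanders}
\Psi_i(P)N_i\subset X_i\qquad\text{for every }P\in\mathcal V.
\end{equation}
This is an observation of Flanders~\cite{flanders}, and we recall its proof. Choose bases of the domain and target in which $\Psi_i(P_*)=\diag(\bI_{Q_i},0)$. Any minor of $\Psi_i(P_*+xP)$ that borders the identity block with one more row and column vanishes for all $x$. Its coefficient of $x$ is the corresponding entry of the lower right block of $\Psi_i(P)$. That block is therefore zero, which is~\eqref{eq:flanders}.

\emph{Step 2: a matrix with diagonal $\bp$.} Let $\Pi_i$ be the orthogonal projection onto $X_i$, and fix $P\in\mathcal V$. By Lemma~\ref{lem:kernel}(c), the following two expressions define the same matrix:
\begin{align}
\Phi&=\one\bp^{\mathsf T}+\sum_i[\Lambda_i,\Pi_i\Psi_i]\label{eq:phi1}\\
&=\bp\one^{\mathsf T}-\sum_i[\Lambda_i,(\bI-\Pi_i)\Psi_i].\label{eq:phi2}
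\end{align}
A commutator with a diagonal matrix has zero diagonal, so the diagonal of $\Phi$ is $\bp$. By~\eqref{eq:phi1} and Lemma~\ref{lem:kernel}(a),
\begin{equation}\label{eq:phinorm}
\|\Phi\|_1\le N\Big(\max_r|p(\lambda_r)|+2\Gamma_\bS(P)\Big).
\end{equation}

Equation~\eqref{eq:phi1} also shows that the range of $\Phi$ lies in
\[
X=\C\one+\sum_i(X_i+\Lambda_iX_i).
\]
By~\eqref{eq:flanders} and~\eqref{eq:phi2}, $\Phi$ vanishes on the space of vectors $y$ such that $\one^{\mathsf T}y=0$ and $y,\Lambda_iy\in N_i$ for all $i$. Let $Y$ be the orthogonal complement of that space.

The spaces $X$ and $Y$ do not depend on $P$, and each has dimension at most $2Q+1$. Hence the matrices $\Phi$, and so their diagonals, span a space of dimension at most $(2Q+1)^2$. If $\Pi$ is the orthogonal projection onto $X+Y$, then $\Phi=\Pi\Phi\Pi$.

\emph{Step 3: the sign pattern.} Let $v_r$ be the $r$th column of $\Pi$. Since $\sum_r\|v_r\|^2\le4Q+2$, the set
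\[
\mathcal J=\{r:\ \|v_r\|^2\le(8Q+4)/N\}
\]
has at least $N/2$ elements. Since $\sum_rv_rv_r^*=\Pi$, we have $\|\sum_{r\in\mathcal J}(v_rv_r^*)^2\|\le(8Q+4)/N$. Choose $g_r$ for $r\in\mathcal J$ by Fact~\ref{fact:kls}, and set $g_r=0$ otherwise. Then $g$ does not depend on $P$, and
\[
\|\Pi\diag(g)\Pi\|\le8\sqrt{(2Q+1)/N}.
\]
Finally, $\sum_rg_rp(\lambda_r)=\tr(\Pi\diag(g)\Pi\,\Phi)$. Together with~\eqref{eq:phinorm}, this proves~\eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Let $\mathcal V=\Theta\A_K$. For $\bS=\bC_K$, the sampled responses fill $\C^{K^m}$. Hence $(2Q+1)^2\ge K^m$, and in particular $Q\ge1$.

Now take $\bS=\bC_J$, whose joint spectrum is $\Omega_J$, and $N=J^m$. Let $q$ be the interpolant~\eqref{eq:interp} of the vector $g$ from Theorem~\ref{thm:cost}. Let $\gamma$ be the larger of the values $\Gamma_\bS(\Theta p)$ for $p=q/K$ and $p=t_1$. Both filters lie in $\PK$, and $\gamma\ge1$ by~\eqref{eq:one}. Applying~\eqref{eq:cost} to $\Theta q$ gives
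\[
\frac12\le8\sqrt{\frac{3Q}{N}}\,(1+2K\gamma)\le24K\gamma\sqrt{\frac{3Q}{N}}.
\]
The claim follows from $48\sqrt3<84$ and $N\ge(K/2)^m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

The proof adapts three known devices. Splitting exponents into two parts to save multiplications is the method of Paterson and Stockmeyer~\cite{ps}. Writing a square function over equal intervals as an average over characters is standard in Littlewood--Paley theory~\cite{cordoba}. Distributing a coefficient over all splittings $a+b=l$ appears in Peller's work on power bounded operators~\cite{peller82}.

We need one elementary estimate, which is proved in the Appendix.

\begin{lemma}\label{lem:round}
Let $H=\sum_kH_kt^k$ be a matrix polynomial. For every coordinate $i$, integer $n\ge1$ and $\zeta\in\T$,
\[
\Big\|\sum_k\zeta^{\lfloor k_i/n\rfloor}H_kt^k\Big\|_\infty\le C\log(2n)\,\|H\|_\infty.
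\]
\end{lemma}

We first analyze the digit ordering for matrix filters.

\begin{lemma}\label{lem:digit}
Let $n=2^\nu$, and let $H=\sum_{k\in[n]^m}H_kt^k$ have $R\times R$ coefficients. Put $\omega_n(H)=\sum_kH_k\,\omega_n(k)$. Then
\[
\Gamma(\omega_n(H))\le C_m(1+\nu)^m\,n^{\max\{1,m/4\}}\,\|H\|_\infty.
\]
The factor $(1+\nu)^m$ can be omitted for even $m\ge6$. The matrix $\omega_n(H)$ can be applied to $R$ signals with $C_m(1+\nu)Rn^{m/2}$ shifts, and the factor $1+\nu$ can be omitted for $m\ge4$.
\end{lemma}
\begin{proof}
Write $m=2s+\chi$ with $\chi\in\{0,1\}$. For a left digit $(i,j)$, let $A=A(i,j)$ consist of that digit and all digits before it in the list of Example~\ref{ex:digit}. For a right digit, let $A$ consist of that digit and all digits after it. The digits of $A$ lie on one side and have level at least $j$. Thus
\begin{equation}\label{eq:A}
|A|\le s(\nu-j)+\chi\min\{\nu-j,(\nu+1)/2\}.
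\end{equation}
In each coordinate, the levels that occur in $A$ form an interval. At most $s+\chi$ of these intervals are nonempty. Each nonempty interval starts at $j$ or $j+1$, except possibly that of coordinate $s+1$ when $m$ is odd.

By the product rule, the derivative of $\omega_n(H)$ is a sum of one term for each digit. Consider a left digit $(i,j)$. Group the exponents $k$ according to the part $u$ of their binary expansion that lies in $A$. This gives $H=\sum_ut^uH^{(u)}$, with $2^{|A|}$ values of $u$. The term for $(i,j)$ is
\[
\sum_u\big(\bI_R\otimes\bS^{u-2^je_i}\mathbf E\big)H^{(u)}(\bS),
\]
where the sum is over those $u$ that contain the digit $(i,j)$. Here $\mathbf E$ is the derivative of $\bS_i^{2^j}$, so $\|\mathbf E\|\le2^j$. The term is a block row times a block column, and its norm is at most
\begin{equation}\label{eq:rowcol}
2^{j+|A|/2}\sup_{z\in\T^m}\Big\|\sum_uH^{(u)}(z)^*H^{(u)}(z)\Big\|^{1/2}.
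\end{equation}

For each coordinate $h$ with a nonempty interval $[a_h,b_h)$, let $\zeta_h$ be an independent uniform root of $\zeta^{2^{b_h-a_h}}=1$. The product $\prod_h\zeta_h^{\lfloor k_h/2^{a_h}\rfloor}$ depends on $k$ only through $u$, and different values of $u$ give orthonormal functions of $\zeta$. Let $H_\zeta$ be obtained by multiplying each $H_k$ by this product. Then, for $z\in\T^m$,
\[
\sum_uH^{(u)}(z)^*H^{(u)}(z)=\E\,H_\zeta(z)^*H_\zeta(z).
\]
Applying Lemma~\ref{lem:round} in each of these coordinates bounds~\eqref{eq:rowcol} by
\begin{equation}\label{eq:digitterm}
C_m\,2^{j+|A|/2}(1+j)^s(1+\nu)^\chi\,\|H\|_\infty.
\end{equation}
For a right digit, the term is $\sum_uH^{(u)}(\bS)(\bI_R\otimes\mathbf E\bS^{u-2^je_i})$. The same argument, with $H^{(u)}H^{(u)*}$ in place of $H^{(u)*}H^{(u)}$, again gives~\eqref{eq:digitterm}.

If $m\le4$, then $s+\chi\le2$, and~\eqref{eq:A} gives $2^{j+|A|/2}\le n$. If $m\ge5$, then $s\ge2$, and~\eqref{eq:A} gives
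\[
2^{j+|A|/2}\le2^{1/4}\,n^{m/4}\,2^{-(s/2-1)j}.
\]
Summing~\eqref{eq:digitterm} over the $m\nu$ digits proves the first claim, since $s+\chi+1\le m$. For even $m\ge6$ we have $\chi=0$, and $\sum_j(1+j)^s2^{-(s/2-1)j}$ converges. This proves the second claim.

To apply $\omega_n(H)$, process the right digits starting from the end of the list. Keep one signal for each input and each binary pattern on the digits processed so far. Next, form the linear combination that belongs to each output and each pattern on the left digits. Finally, remove the left digits from last to first, by replacing each pair of signals $\mathbf y_0,\mathbf y_1$ whose patterns differ only in the digit $(i,j)$ with $\mathbf y_0+\bS_i^{2^j}\mathbf y_1$. No step uses commutativity.

The digit $(i,j)$ takes at most $R\,2^{j+|A|}$ shifts. By~\eqref{eq:A}, the total is at most $\sqrt2\,mRn^{m/2}\sum_{j<\nu}2^{-(s-1)j}$. The last sum is at most $\nu$, and at most $2$ when $m\ge4$.
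\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In~\eqref{eq:thetaB} we have $l_i+1\le d/n\le B$, which gives the width. Now fix $p\in\PK$, and let $d_*$ be the least power of two that is at least $K$.

\emph{Step 1: dyadic pieces.} Convolving $p$ with a product of Jackson kernels~\cite{zygmund} gives, for each power of two $d<d_*$, a polynomial $p_d\in\A_d$ with
\begin{equation}\label{eq:jackson}
\|p-p_d\|_\infty\le C_m/d.
\end{equation}
Set $p_{d_*}=p$. Let $E_d$ be truncation to the exponents in $[d]^m$. Its norm for $\|\cdot\|_\infty$ is at most $C_m\log^m(2d)$, by the bound on the Lebesgue constants~\cite{zygmund}.

The filter $p$ is a constant plus the sum of the pieces $q=(E_d-E_{d/2})p$ for $d=2,4,\dots,d_*$. Since $E_d-E_{d/2}$ annihilates $p_{d/2}$,
\begin{equation}\label{eq:piece}
\|q\|_\infty\le C_m(\log K)^m/d.
\end{equation}

\emph{Step 2: factorization of a piece.} Fix $d$ and $n=\max\{1,d/B\}$. Write $q=\sum_lt^{nl}q_l$ with $q_l\in\A_n$, where $q_l=0$ unless $l\in[d/n]^m$. For $a,b\in[d/n]^m$, put
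\[
\theta_a=\prod_i\frac1{\sqrt{2a_i+1}},\quad
\kappa_{ab}=\prod_i\frac{\sqrt{(2a_i+1)(2b_i+1)}}{a_i+b_i+1},
\]
and $H_{ab}=\kappa_{ab}\,q_{a+b}$. Then~\eqref{eq:thetaB} reads
\begin{equation}\label{eq:factor}
\Theta_Bq=\sum_{a,b}\theta_at^{na}\;\omega_n(H_{ab})\;\theta_bt^{nb}.
\end{equation}

The matrix $\kappa$ is the Gram matrix of the unit vectors $\prod_i\sqrt{2a_i+1}\,x_i^{a_i}$ in $L^2([0,1]^m)$. By Schur's theorem, entrywise multiplication by $\kappa$ does not increase the operator norm. The norm of the Hankel matrix $(q_{a+b}(z))_{a,b}$ is at most the supremum of its symbol, $\sup_{\zeta\in\T^m}|\sum_l\zeta^lq_l(z)|$. For $z\in\T^m$, substitute $\zeta_iz_i^n$ for $\zeta_i$ and apply Lemma~\ref{lem:round} to $q$ in every coordinate. This gives
\begin{equation}\label{eq:H}
\|H\|_\infty\le C_m(\log K)^m\|q\|_\infty.
\end{equation}

\emph{Step 3: stability.} The outer words in~\eqref{eq:factor} have length at most $md$. The product rule therefore gives
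\[
\Gamma(\Theta_Bq)\le\Big(\sum_a\theta_a^2\Big)\big(2md\,\|H\|_\infty+\Gamma(\omega_n(H))\big).
\]
We have $\sum_a\theta_a^2\le C_m(\log K)^m$. By Lemma~\ref{lem:digit}, \eqref{eq:piece} and~\eqref{eq:H},
\[
\Gamma(\Theta_Bq)\le C_m(\log K)^{4m}\big(1+n^{m/4}/d\big).
\]
If $m\le4$ or $n=1$, then $n^{m/4}/d\le1$. Otherwise
\[
n^{m/4}/d=d^{m/4-1}B^{-m/4}\le(2K)^{m/4-1}B^{-m/4}.
\]
Summing over $d$ proves~\eqref{eq:upper}.

For even $m\ge6$, the map $\Theta_1$ agrees with $\omega_d$ on $\A_d\cap\A_K$ for every $d$. Write $p=p_1+\sum_d(p_d-p_{d/2})$, where $p_1$ is constant. Lemma~\ref{lem:digit} and~\eqref{eq:jackson} give
\[
\Gamma(\Theta_1p)\le C_m\sum_{d=2,4,\dots,d_*}d^{m/4-1}\le C_mK^{m/4-1}.
\]

\emph{Step 4: cost.} Let $R=(d/n)^m$. Each word $t^{nb}$ with $b\ne0$ is $t_i^n$ times a shorter word of the same family. All of them can therefore be applied to a signal with $nR$ shifts. The sum over $a$ in~\eqref{eq:factor} takes at most $nR$ more shifts, by Horner's rule in each variable. Lemma~\ref{lem:digit} covers the middle factor. Since
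\[
nR\le n^{m/2}R=(d^2/n)^{m/2}\le(Bd)^{m/2},
\]
summing over $d$ gives the stated cost.
\end{proof}

\section{Discussion}\label{sec:discussion}

Estimate~\eqref{eq:digitterm} explains why four is the critical number. At scale $\ell$, the taps fall into $(K/\ell)^m$ cells. The digit ordering divides the address of a cell between the two ends of a word, so each end has about $(K/\ell)^{m/2}$ branches. Errors in different branches combine with a square root. A shift of length $\ell$ acting on a filter of amplitude $1/K$ contributes $\ell/K$. The effect of scale $\ell$ is therefore $(K/\ell)^{m/4-1}$. Coarse scales dominate for $m<4$, and fine scales dominate for $m>4$. Theorem~\ref{thm:order} shows that no choice of words avoids the contribution of the finest scale.

In~\cite{pmr}, stability is obtained by restricting the frequency response, at a price in discriminability. Inequality~\eqref{eq:three} adds cost as a third quantity. On $\mathbb Z_K^m$, a response that changes by a constant between neighboring frequencies has sensitivity at least of order $K$, whatever the implementation. With $Q$ shifts, some such responses have sensitivity at least of order $(K^m/Q)^{1/2}$. When $Q$ is much smaller than $K^{m-2}$, the implementation is the stronger of the two constraints.

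The scope of these results is as follows. The deformations are worst case in operator norm and may couple distant points of the grid. The cost counts shifts and does not count scalar operations. The upper bounds are first order in the size of the deformation. Finally, the deformed filter is required to be linear in its taps, as it is in~\cite{pmr}, and the hard filter depends on the realization. Schemes such as factoring each trained filter into a cascade of shorter ones are not covered.

\section{Conclusions}\label{sec:conclusions}

We determined, up to logarithmic factors, the best stability constant of algebraic filters over all orderings of a given width and over all linear realizations of a given cost. With at most four generators, one ordering is nearly optimal in both stability and cost. With five or more, every ordering loses a power of the filter length, and removing that loss requires about $K^{m-4}$ words per monomial or $K^{m-2}$ shifts.

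The exact logarithmic factors remain open, most notably for $m=4$. It is also open whether the bound of Corollary~\ref{cor:cost} holds for realizations that depend nonlinearly on the filter, and whether the critical number of generators changes when only local deformations are allowed.

\appendix[Proof of Lemma~\ref{lem:round}]

For each of the $n$ roots $y$ of $y^n=\zeta$, put $c_y=n^{-1}\sum_{a=0}^{n-1}y^{-a}$. The mean of $y^j$ over these roots equals $\zeta^{j/n}$ if $n$ divides $j$, and is zero otherwise. Hence $\sum_yc_yy^j=\zeta^{\lfloor j/n\rfloor}$ for every integer $j$. The polynomial in the lemma is therefore
\[
\sum_yc_y\,H(t_1,\dots,yt_i,\dots,t_m),
\]
and its norm is at most $\|H\|_\infty\sum_y|c_y|$. We have $|c_y|\le\min\{1,2/(n|1-y|)\}$. The roots are equally spaced on $\T$, so $\sum_y|c_y|\le C\log(2n)$. \hfill$\square$

\end{document}
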